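\documentclass[12pt]{article}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{assum}{Assumption}[section]
\newcommand{\B}{\mathcal B}
\newcommand{\one}{\mathbf 1}
\newcommand{\wt}{\widetilde}

\begin{document}

\title{A Note on the Optimal Residual Error and the Exact Level of the Plug-in Threshold in Factor Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
With $n$ i.i.d.\ observations on $p$ variables, \citet{liao} justifies a plug-in threshold for the idiosyncratic covariance by bounding the effect of estimating the residuals by $O_P(\log p/n+1/p)$. This needs pervasive factors and $n=o(p^2\log p)$. The present note determines how small that effect can be made. If the covariance has at most $\sqrt p$ nonzero entries per row, the optimal rate is
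$$
\frac{\log p}{n}+\sqrt{\frac{\log p}{np}},
$$
and a polynomial-time estimator attains it for factors of any strength, provided the loading space is not concentrated on a few variables. Under approximate sparsity, the upper and lower bounds have two more terms, and agree up to a factor $\log p$ in one of them. For rows in a bounded $\ell_q$ ball, the effect can be made negligible if and only if $n=o(p^{2/q}\log p)$. With a logarithmic margin, the threshold needs no inflation constant, and its bootstrap version gives simultaneous confidence intervals of asymptotically exact level, even when the factors are too weak to be detected.
\end{abstract}

\section{Introduction}

A threshold for a large covariance matrix can be computed from the data only if the distribution of the estimation error is known. In a factor model this distribution is affected by the estimation of the factors. Consider
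$$
y_i=\Lambda f_i+u_i,\qquad i\le n,
$$
where $y_i\in\mathbb R^p$ is observed, while the $p\times K$ loading matrix $\Lambda$, the factors $f_i$ and the errors $u_i=(u_{1i},\dots,u_{pi})'$ are not. We want to estimate $\Sigma_u=Eu_iu_i'=(\sigma_{jl})$ and to make inference on its entries. For $q\in[0,1]$, and with $0^0=0$, put
$$
m_p=\max_{j\le p}\sum_{l\le p}|\sigma_{jl}|^q,\qquad \omega=\sqrt{\frac{\log p}{n}} .
$$

\citet{poet} compute principal components (PC) residuals $\widehat u_{ji}$ and threshold the off-diagonal entries of their sample covariance $\widehat S_u$. Following \citet{cailiu} and \citet{bcch}, \citet{liao} proposes soft-thresholding at
\begin{equation}\label{thr}
\mu_{jl}=\frac{c_0z_\alpha}{\sqrt n}\Big(\frac1n\sum_{i=1}^n\widehat u_{ji}^2\widehat u_{li}^2\Big)^{1/2},\qquad z_\alpha=\Phi^{-1}\Big(1-\frac{\alpha}{2p^2}\Big),
\end{equation}
with $c_0>1$ and a fixed $\alpha\in(0,1)$. Suppose the factors are pervasive, the absolute row sums of $\Sigma_u$ are bounded, $\log p=o(n^{1/3})$ and $n=o(p^2\log p)$. His result is that the $\mu_{jl}$ then dominate all entrywise errors with probability at least $1-\alpha-o(1)$, and that the estimator has the minimax rate $m_p\omega^{1-q}$ of \citet{caizhou}.

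The argument goes through the infeasible matrix $S_u=(s_{jl})=n^{-1}\sum_iu_iu_i'$:
$$
\widehat S_u-\Sigma_u=\underbrace{\widehat S_u-S_u}_{\text{residual error}}+\underbrace{S_u-\Sigma_u}_{\text{empirical process}} .
$$
The threshold accounts for the second part, whose entries are $O_P(\omega)$, so the first part has to be $o_P(\omega)$. Liao's bound for it is $O_P(\omega^2+1/p)$. The term $1/p$ cannot be removed for PC residuals. Indeed, $\widehat S_u$ is singular, so some entry of $\widehat S_u-S_u$ is at least $\nu_{\min}(S_u)/p$ in absolute value, where $\nu_{\min}$ is the smallest eigenvalue.

This note keeps the threshold (\ref{thr}) and changes the residual covariance. I construct a matrix $\wt S_u=(\wt s_{jl})$ with
\begin{equation}\label{main}
\max_{j,l}|\wt s_{jl}-s_{jl}|=O_P\Big(\frac{\log p}{n}+\sqrt{\frac{\log p}{np}}+\frac{m_p\omega^{1-q}}{p}+\Big(\frac{m_p}{p}\Big)^{1/q}\Big).
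\end{equation}
Here and below, terms with exponent $1/q$ are omitted when $q=0$. For $q=1$ and bounded $m_p$ this is Liao's rate. The result goes further in three ways.
\begin{enumerate}
\item No condition is placed on the eigenvalues of $\Lambda'\Lambda$. The factors may be strong, weak, undetectable or absent, in any combination. The estimator does not use $K$, $q$ or $m_p$.
\item No estimator improves on (\ref{main}), except possibly by a factor $\log p$ in the third term. This is so even for Gaussian data with one pervasive factor. For bounded $m_p$ and $q>0$, the residual error can be made $o_P(\omega)$ if and only if $n=o(p^{2/q}\log p)$. For $q=0$ there is no upper limit on $n$.
\item With a further factor $\log p$ in the conditions, the threshold is valid with $c_0=1$. If a bootstrap quantile replaces $z_\alpha$, the probability that it dominates all the errors tends to exactly $1-\alpha$.
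\end{enumerate}
The minimax rate for $\Sigma_u$ follows in a stronger form. The thresholded estimator agrees to first order with the one computed from the true errors, and $\log p=o(n^{1/2})$ suffices.

Since 2016, pervasiveness has been relaxed by \citet{baing}, \citet{choiyuan} and \citet{fyz}, and PC with too many factors has been studied by \citet{ltwx}. \citet{fyz} also threshold the residual covariance. They need $\nu_{\min}(\Lambda'\Lambda)$ to be at least of order $(1+p/n)\log(n+p)$, so that the factors can be estimated. \citet{fanliao} estimate $\Sigma_u$ from cross-sectional averages, with given weights that must be sufficiently correlated with the loadings. The closest work on inference is \citet{fmm}, who justify the multiplier bootstrap for PC residual covariances under strong factors. They allow serial dependence and polynomial tails, which I do not. \citet{juodis} and \citet{pesaranxie} treat the bias that estimated factors cause in tests based on the average residual correlation. I know of no earlier lower bound for the residual error, and of no earlier simultaneous intervals for $\Sigma_u$ that are valid at all factor strengths.

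We write $\|A\|_{\max}$, $\|A\|$ and $\|A\|_1$ for the largest absolute entry, the spectral norm and the largest absolute column sum of a matrix. A symmetric $p\times p$ matrix satisfies $\|A\|\le\|A\|_1\le p\|A\|_{\max}$. For vectors, $\|\cdot\|$ is the Euclidean norm, $e_j$ is the $j$th coordinate vector and $\one$ is a vector of ones. In all limits $n,p\to\infty$. The proofs for Section 3 are in the appendix.

\section{Identification}

Some condition must prevent a factor from imitating an idiosyncratic shock. The following one involves only the space spanned by the loadings.

\begin{assum}\label{a1}
$\Lambda$ has rank $K\ge0$, and the orthogonal projection $\Pi$ on its column space satisfies $\max_j\Pi_{jj}\le R/p$ for an integer $R$.
\end{assum}

This is the incoherence condition of the matrix decomposition literature. It gives $K\le R$ and $\|\Pi\|_{\max}\le R/p$. Under the conditions of \citet{liao}, the rows $\lambda_j'$ of $\Lambda$ are bounded and $\nu_{\min}(\Lambda'\Lambda)\ge cp$. Then $\Pi_{jj}=\lambda_j'(\Lambda'\Lambda)^{-1}\lambda_j=O(1/p)$, and the assumption holds with a fixed $R$. It continues to hold after $\Lambda$ is multiplied on the right by any invertible matrix, so it says nothing about factor strength.

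The next proposition is an $\ell_q$ version of the rank--sparsity argument of \citet{cspw}. It explains the last term of (\ref{main}).

\begin{prop}\label{pid}
Suppose $\Lambda\Lambda'+\Sigma_u=\Lambda^*\Lambda^{*\prime}+\Sigma_u^*$, where both loading matrices satisfy Assumption \ref{a1} and both covariances have $m_p\le m<p/(6R)$. Then $\|\Sigma_u-\Sigma_u^*\|_{\max}\le(6Rm/p)^{1/q}$ if $q>0$, and $\Sigma_u=\Sigma_u^*$ if $q=0$.
\end{prop}

\begin{proof}
The difference $D=\Sigma_u-\Sigma_u^*$ satisfies $(I-\Pi)D(I-\Pi^*)=0$, that is, $D=\Pi D+D\Pi^*-\Pi D\Pi^*$. Hence $\|D\|_{\max}\le 3R\|D\|_1/p\le(6Rm/p)\|D\|_{\max}^{1-q}$.
\end{proof}

The exponent is sharp. For $q>0$ and $\delta=p^{-1/q}$, the pairs
\begin{equation}\label{pair}
(\Lambda,\Sigma_u)=(\sqrt{1+\delta}\,\one,\ I)\quad\text{and}\quad(\one,\ I+\delta\one\one')
\end{equation}
generate the same Gaussian data and have $m_p\le3$. Their covariances differ by $\delta$ in every entry, and by $\delta^{1-q}$ in the spectral norm.

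\section{Optimal Rate of Convergence}

We treat the two parts of the error in turn, and then return to the threshold.

\begin{assum}\label{a2}
(i) $\{f_i,u_i\}_{i\le n}$ are i.i.d., with $Eu_i=0$, $Eu_if_i'=0$ and the normalization $Ef_if_i'=I_K$.\\
(ii) For a constant $B$ and all unit vectors $a,b$, we have $E\exp\{(a'f_i)^2/B^2\}\le2$ and $E\exp\{(b'u_i)^2/B^2\}\le2$.
\end{assum}

\subsection{Empirical process}

For the results on the threshold we assume, as \citet{liao} does, that for some constant $c>0$,
\begin{equation}\label{theta}
\theta_{jl}:=Eu_{ji}^2u_{li}^2\ge c\quad\text{for all }j,l\le p .
\end{equation}
Let $T=\max_{j,l}\sqrt n|s_{jl}-\sigma_{jl}|/\sqrt{\theta_{jl}}$. The following facts are standard.

\begin{prop}\label{pemp}
Suppose Assumption \ref{a2} and (\ref{theta}) hold.\\
(i) If $\log p=o(n)$, then $P(T>c_1z_\alpha)\to0$ for every constant $c_1>1$.\\
(ii) If $\log p=o(n^{1/3})$ and $\delta_n\to0$, then $P(T>z_\alpha-\delta_n/z_\alpha)\le\alpha/2+o(1)$.
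\end{prop}

\subsection{Estimating residuals}

The estimator never recovers the factors. It subtracts from each $y_{ji}$ a cross-sectional average $b_j'y_i$ with nearly the same common component, and then corrects for the noise in that average.

Its basic operation takes a sample second moment matrix $S$ of the $y_i$, a symmetric guess $\Gamma$ of $\Sigma_u$, and a compact convex set $\B$ of weights. With $M=S-\Gamma$ and $\tau=\max\{0,-\nu_{\min}(M)\}$, solve the convex problems
\begin{equation}\label{qp}
b_j\in\arg\min_{b\in\B}\ (e_j-b)'M(e_j-b)+\tau\|b\|^2,\qquad j\le p .
\end{equation}
Then set $w_j=e_j-b_j$ and
$$
\Psi(S,\Gamma,\B)=\Gamma+(w_j'Mw_l)_{p\times p}.
$$
This is the sample covariance of the residuals $w_j'y_i$, plus the correction $\Gamma_{jl}-w_j'\Gamma w_l$.

Split the sample into halves of sizes $n_1=\lfloor n/2\rfloor$ and $n_2=n-n_1$. Let $S_1$ and $S_2$ be the averages of $y_iy_i'$ over them, and let $\B_0=\{b:\|b\|_\infty\le R/p\}$. Ties below are broken by any fixed measurable rule.

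\medskip\noindent\textbf{Step 1 (pilot).} Let $L=\lceil\log_2(1/\omega)\rceil$, $t_k=2^{L-k}R^3\omega$ and $H_0=0$. For $k=0,\dots,L$, obtain $\Gamma_k$ by soft-thresholding every entry of $H_k$ at $t_k$. If $k<L$, obtain $H_{k+1}$ by clipping each entry of $\Psi(S_1,\Gamma_k,\B_0)$ to within $t_k$ of the corresponding entry of $H_k$. Set $\Gamma=\Gamma_L$.

\medskip\noindent\textbf{Step 2 (weights).} Let the columns of $V$ be orthonormal eigenvectors for the $R$ largest eigenvalues of $S_1-\Gamma$, and start from $Z=(R/p)V$. As long as $|\det(V'Z)|$ can be more than doubled by replacing one column of $Z$ with a vector in $\B_0$, make such a replacement. Set $\B_1=\{Za:\|a\|_\infty\le2\}$.

\medskip\noindent\textbf{Step 3 (residuals).} Compute $\wt S_2=\Psi(S_2,\Gamma,\B_1)$. With the vectors $w_j$ from this computation, put $\wt u_{ji}=w_j'y_i$ for $i$ in the second half.

\medskip\noindent Finally, repeat the three steps with the halves exchanged, and set
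$$
\wt S_u=(n_1\wt S_1+n_2\wt S_2)/n .
$$

The determinant in Step 2 is linear in each column, so a best replacement is $R/p$ times a sign vector. Its absolute value starts at $(R/p)^R$ and is at most $(R/\sqrt p)^R$ by Hadamard's inequality. Hence there are at most $(R/2)\log_2p$ replacements. The main cost is $O(p\log n)$ convex quadratic programs with box constraints.

Several ingredients are borrowed. Geometrically decreasing thresholds are used for robust PCA by \citet{netrapalli}. Step 2 is the barycentric spanner algorithm of \citet{ak}. The columns of $Z$ serve as diversified weights in the sense of \citet{fanliao}, who also suggest learning the weights on a separate sample. Exchanging the halves is cross-fitting \citep{dml}.

The main result also uses the effective number of entries in a row,
$$
d_p=\max_{j\le p}\sum_{l\le p}\min\{1,|\sigma_{jl}|/\omega\}\le m_p\omega^{-q}.
$$

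\begin{prop}\label{pup}
Suppose Assumptions \ref{a1} and \ref{a2} hold. There are constants $R_0$ and $C$, depending only on $B$, such that if $R_0\le R\le p$ and $R^3\omega\le1$, the following hold with probability at least $1-C/p$.\\
(i) For every $q\in[0,1]$ with $R^3m_p<p$,
$$
\|\wt S_u-S_u\|_{\max}\le CR^7\Big\{\omega^2+\frac{\omega}{\sqrt p}+\frac{m_p\omega^{1-q}}{p}+\Big(\frac{R^3m_p}{p}\Big)^{1/q}\Big\}.
$$
(ii) If $R^3d_p\le p$, then $\|\wt S_u-S_u\|_{\max}\le CR^7\omega\,(\omega+p^{-1/2}+d_p/p)$.
\end{prop}

A fixed $R$ gives (\ref{main}) whenever $m_p=o(p)$. The integer $R$ is the only input, and it need only be large enough, since Assumption \ref{a1} is preserved when $R$ increases. A slowly diverging choice such as $\lceil\log\log p\rceil$ therefore requires no knowledge of any constant, and costs a power of $\log\log p$ in the bound. The proposition also lets $K$ grow. I have not optimized the powers of $R$.

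For the lower bound, let $\mathcal P(q,m)$ consist of the one-factor models with independent $f_i\sim N(0,1)$ and $u_i\sim N(0,\Sigma_u)$ such that
$$
\max_j|\lambda_j|\le2,\qquad\|\Lambda\|^2\ge p/4,\qquad \tfrac12I\preceq\Sigma_u\preceq2I,\qquad m_p\le m .
$$
The factor is pervasive in these models, and both assumptions hold with absolute constants.

\begin{prop}\label{plow}
Fix $q\in[0,1]$. Suppose $\omega\to0$, $4\le m\le p^{1-q/2}$ and $m\omega^{1-q}=O(1)$. Let
$$
r_n=\omega^2+\frac{\omega}{\sqrt p}+\frac{m\omega^{1-q}}{p\log p}+\Big(\frac mp\Big)^{1/q}.
$$
There is $c>0$, depending only on $q$, such that
$$
\liminf\ \inf_{\widehat S}\ \sup_{\mathcal P(q,m)}P\big(\|\widehat S-S_u\|_{\max}\ge cr_n\big)\ge\tfrac12,
$$
where the infimum is over all measurable functions of $y_1,\dots,y_n$.
\end{prop}

For fixed $R$, the two bounds differ only by the logarithm in the third term. They have the same order if $m\omega^{-q}=O(\sqrt p)$, which includes the case in the abstract. The logarithm does not affect the point at which the residual error stops being negligible. For $q>0$, under the conditions of Proposition \ref{plow}, the error can be made $o_P(\omega)$ uniformly over $\mathcal P(q,m)$ if and only if
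\begin{equation}\label{boundary}
n=o\big((p/m)^{2/q}\log p\big).
\end{equation}
Indeed, (\ref{boundary}) is equivalent both to $m\omega^{-q}=o(p)$ and to $(m/p)^{1/q}=o(\omega)$.

\subsection{The plug-in threshold}

From now on, $\mu_{jl}$ is given by (\ref{thr}) with $\wt u_{ji}$ in place of $\widehat u_{ji}$. Let $\wt\Sigma_u$ be obtained by soft-thresholding the off-diagonal entries of $\wt S_u$ at $\mu_{jl}$. Let $\Sigma_u^o$ be the infeasible estimator obtained in the same way from $S_u$ and the true errors. Define
$$
\mathcal E=\{|\wt s_{jl}-\sigma_{jl}|\le\mu_{jl}\text{ for all }j,l\le p\},\qquad
\epsilon_n=R^8\Big(\omega+\frac1{\sqrt p}+\frac{d_p}{p}\Big).
$$
On $\mathcal E$, the intervals $\wt s_{jl}\pm\mu_{jl}$ cover all entries of $\Sigma_u$, and $\wt\Sigma_u$ has no false nonzero entry off the diagonal.

\begin{cor}\label{c1}
Suppose Assumptions \ref{a1}, \ref{a2} and (\ref{theta}) hold, with $R\ge R_0$. Let $q\in[0,1]$.\\
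(i) If $c_0>1$, $\epsilon_n\to0$ and $\log p=o(n^{1/2})$, then $P(\mathcal E)\to1$,
$$
\|\wt\Sigma_u-\Sigma_u\|=O_P(m_p\omega^{1-q})\quad\text{and}\quad\|\wt\Sigma_u-\Sigma_u^o\|=o_P(m_p\omega^{1-q}).
$$
(ii) If $c_0=1$ and $\epsilon_n\log p\to0$, then for a constant $C$,
$$
P\big(\mathcal E\text{ holds and }\|\wt\Sigma_u-\Sigma_u\|\le Cm_p\omega^{1-q}\big)\ge1-\alpha/2-o(1).
$$
\end{cor}

For fixed $R$, part (i) requires $\log p=o(n^{1/2})$ and $d_p=o(p)$. Since $d_p\le\|\Sigma_u\|_1/\omega$, both follow from the conditions of \citet{liao}. Part (ii) requires $\log p=o(n^{1/3})$ and $d_p=o(p/\log p)$.

For bounded $m_p$ and $0<q<1$, the upper limit on $n$ in part (i) is $n=o(p^{2/q}\log p)$. If instead $n/(p^{2/q}\log p)\to\infty$, the two models (\ref{pair}) show that no method attains the rate $\omega^{1-q}$. They also show that no intervals of length $O_P(\omega)$ have asymptotic coverage above $1/2$ in both.

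The quantile $z_\alpha$ comes from a union bound and is conservative. To remove this slack, let $\wt\theta_{jl}=n^{-1}\sum_i\wt u_{ji}^2\wt u_{li}^2$, and draw independent standard normal $g_1,\dots,g_n$ with average $\bar g$. Let $z_\alpha^*$ be the $1-\alpha$ quantile, given the data, of
$$
\wt T^*=\max_{j,l}\ (n\wt\theta_{jl})^{-1/2}\Big|\sum_{i=1}^n(g_i-\bar g)\wt u_{ji}\wt u_{li}\Big| .
$$

\begin{cor}\label{c2}
In addition to the conditions of Corollary \ref{c1}(ii), suppose $\min_{j,l}\mathrm{var}(u_{ji}u_{li})\ge c>0$ and $\log^7p=o(n)$. If $z_\alpha$ is replaced by $z_\alpha^*$ in $\mu_{jl}$, then $P(\mathcal E)\to1-\alpha$.
\end{cor}

Both corollaries hold along every sequence of models that satisfies their conditions. They are therefore uniform in the strengths of the factors.

\section{Conclusion}

The sample covariance of the unobserved errors can be reproduced at the rate (\ref{main}), whether or not the factors can be estimated. The lower bound already holds with one pervasive factor, so in the worst case weak factors cost at most a logarithm in one term. It follows that the plug-in threshold works over essentially the largest possible range of $(n,p)$, and that it can be calibrated to an exact level. The logarithmic gap in the third term, the best dependence on $R$, and serially dependent data are left open.

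\appendix
\section{Proofs}

\subsection{Proof of Proposition \ref{pemp}}

Fix $j,l$ and put $X_i=(u_{ji}u_{li}-\sigma_{jl})/\sqrt{\theta_{jl}}$. These variables have mean zero, variance $v\le1$ and uniformly bounded sub-exponential norm. A Taylor expansion gives $\log Ee^{tX_i}\le vt^2/2+C|t|^3$ for small $|t|$. Taking $t=\pm x/\sqrt n$ with $0<x=o(\sqrt n)$ yields
\begin{equation}\label{chern}
P\Big(\Big|n^{-1/2}\sum_iX_i\Big|>x\Big)\le2\exp\{-(1-v/2)x^2+Cx^3/\sqrt n\}.
\end{equation}
Since $z_\alpha^2\sim4\log p$, part (i) follows from a union bound.

For (ii), let $x=z_\alpha-\delta_n/z_\alpha$. If $v<1/2$, the bound (\ref{chern}) is $o(p^{-2})$. If $v\ge1/2$, we use Cram\'er's theorem (\citealp[Chapter VIII]{petrov}; see also \citealp[Section 1]{cfs}). It states that for i.i.d.\ standardized variables with bounded sub-exponential norm and $0\le x=o(n^{1/6})$, the normalized sum exceeds $x$ with probability $(1-\Phi(x))\{1+O((1+x^3)/\sqrt n)\}$. The implied constant depends only on the bound on the norm. As $v\le1$, the probability in (\ref{chern}) is then at most $(1+o(1))\alpha/p^2$, uniformly in $j,l$. Sum over the $p(p+1)/2$ distinct pairs. \qed

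\subsection{Proof of Proposition \ref{pup}}

We start with a deterministic property of (\ref{qp}). It involves no eigenvalue of the low-rank part.

\begin{lem}\label{lem}
Let $S-\Gamma=AA'+W$. Suppose that $\|Wb\|_\infty\le\eta$ and $\|W\|\|b\|^2\le\eta$ for all $b\in\B$, and that $\min_{b\in\B}\|A'(e_j-b)\|^2\le\eta$ for all $j$. Then
$$
\max_j\|A'w_j\|^2\le8\eta,\qquad\|\Psi(S,\Gamma,\B)-(S-AA')\|_{\max}\le11\eta .
$$
\end{lem}

\begin{proof}
Since $AA'\succeq0$, we have $\tau\le\|W\|$. The objective in (\ref{qp}) equals
$$
\|A'(e_j-b)\|^2+W_{jj}+\{-2e_j'Wb+b'Wb+\tau\|b\|^2\},
$$
and the term in braces lies in $[-3\eta,4\eta]$ on $\B$. Comparing $b_j$ with a minimizer of the first term gives the first claim. The $(j,l)$ entry in the second claim is $w_j'AA'w_l-b_j'We_l-e_j'Wb_l+b_j'Wb_l$, which is at most $8\eta+3\eta$ in absolute value.
\end{proof}

In the rest of this subsection, constants depend only on $B$, and $R_0\ge3$.

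\medskip\noindent\emph{Concentration.} For $h=1,2$, let $S_{f,h}$, $S_{uf,h}$ and $S_{u,h}$ be the averages of $f_if_i'$, $u_if_i'$ and $u_iu_i'$ over half $h$. Put
$$
D_h=S_{u,h}-\Sigma_u,\qquad G_h=S_{uf,h}S_{f,h}^{-1/2},\qquad A_h=\Lambda S_{f,h}^{1/2}+G_h,
$$
with $A_h=G_h=0$ if $K=0$. Expanding $A_hA_h'$ gives
\begin{equation}\label{dec}
S_h-A_hA_h'=S_{u,h}-G_hG_h' .
\end{equation}

We use Bernstein's inequality for products of sub-Gaussian variables, and its consequence, by a net argument, for second moment matrices \citep[Sections 2.8 and 4.6]{vershynin}. The latter says that for i.i.d.\ vectors in $\mathbb R^k$ satisfying Assumption \ref{a2}(ii), the spectral error is at most $C\{\sqrt{(k+x)/n}+(k+x)/n\}$ with probability at least $1-2e^{-x}$. Note that $(K+\log p)/n\le2R\omega^2\le2R^{-5}$. So for $R_0$ large, with probability at least $1-C/p$, both halves satisfy
\begin{equation}\label{event}
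\begin{gathered}
\|S_{f,h}-I\|\le\tfrac12,\qquad\|D_h\|_{\max}+\|S_{uf,h}\|_{\max}\le C\omega,\\
\|D_h\|\le C(\sqrt{p/n}+p/n)\le Cp(\omega/\sqrt p+\omega^2).
\end{gathered}
\end{equation}
We work on this event. Each row of $G_h$ then has squared norm at most $CR\omega^2$. Hence, for all $x\in\mathbb R^p$,
\begin{equation}\label{G}
\|G_hG_h'\|_{\max}\le CR\omega^2,\qquad\|G_h\|^2\le CpR\omega^2,\qquad\|G_h'x\|^2\le CR\omega^2\|x\|_1^2 .
\end{equation}

\medskip\noindent\emph{Step 1.} Let $\Delta_k=\Sigma_u-\Gamma_k$. We apply Lemma \ref{lem} with $A=A_1$, $W=D_1-G_1G_1'+\Delta_k$ and $\B=\B_0$. We have $\|D_1-G_1G_1'\|_{\max}\le C\omega$. Every $b\in\B_0$ satisfies $\|b\|_1\le R$ and $\|b\|^2\le R^2/p$, so
$$
\|Wb\|_\infty+\|W\|\|b\|^2\le CR^2(\omega+\|\Delta_k\|_1/p).
$$
Moreover, $\Pi e_j\in\B_0$ and $\Lambda'(e_j-\Pi e_j)=0$. By (\ref{G}), $\|A_1'(e_j-\Pi e_j)\|^2\le CR^3\omega^2\le C\omega$. The lemma and (\ref{dec}) now give
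\begin{equation}\label{contract}
\|\Psi(S_1,\Gamma_k,\B_0)-\Sigma_u\|_{\max}\le C_1R^2(\omega+\|\Delta_k\|_1/p).
\end{equation}
This bound is deterministic on (\ref{event}), so the dependence of $\Gamma_k$ on the data is harmless.

Let $d(t)=\max_j\sum_l\min\{1,|\sigma_{jl}|/t\}$. This function is nonincreasing, $d(\omega)=d_p$, and $d(t)\le m_pt^{-q}$. Consider the statement
\begin{equation}\label{ind}
\|H_k-\Sigma_u\|_{\max}\le t_k .
\end{equation}
It holds for $k=0$ when $R_0$ is large, because $\|\Sigma_u\|_{\max}\le C$ and $t_0\ge R^3$.

Suppose it holds for $k$. Soft-thresholding maps $x$ to the point of $[x-t_k,x+t_k]$ closest to zero. Thus $|(\Delta_k)_{jl}|\le\min\{|\sigma_{jl}|,2t_k\}$ and $\|\Delta_k\|_1\le2t_kd(t_k)$. If $k<L$ and $R^3d(t_k)\le p$, the right side of (\ref{contract}) is at most $3C_1t_k/R$, which is at most $t_{k+1}$ for $R_0\ge6C_1$. Each clipping interval contains $\sigma_{jl}$, so clipping does not increase the error. Hence (\ref{ind}) holds for $k+1$.

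Write $\Delta=\Sigma_u-\Gamma$. There are two cases. If $R^3d(t_k)\le p$ for all $k<L$, as is true in part (ii), then
\begin{equation}\label{case1}
\|\Delta\|_1\le2t_Ld(t_L)\le2R^3\omega d_p\le 2R^3m_p\omega^{1-q}.
\end{equation}
Otherwise, let $k$ be the first index with $R^3d(t_k)>p$. Then (\ref{ind}) holds at $k$, and $R^3m_pt_k^{-q}>p$. Under the condition of part (i), this forces $q>0$ and $t_k<(R^3m_p/p)^{1/q}$. The remaining iterations and the last thresholding move each entry by at most $t_k+\dots+t_L\le2t_k$. Therefore
\begin{equation}\label{case2}
\|\Delta\|_1/p\le\|\Delta\|_{\max}\le3(R^3m_p/p)^{1/q}.
\end{equation}

\medskip\noindent\emph{Step 2.} Put
$$
r=R\omega^2+\omega/\sqrt p+\|\Delta\|_1/p,\qquad W_h=D_h-G_hG_h'+\Delta .
$$
Then $S_h-\Gamma=A_hA_h'+W_h$, and $\|W_h\|\le Cpr$ by (\ref{event}) and (\ref{G}). Let $Q=I-VV'$. Since $A_1$ has rank at most $R$, Weyl's inequality gives $Q(S_1-\Gamma)Q\preceq\|W_1\|I$. Hence $\|QA_1\|^2\le2\|W_1\|$. As $\Lambda=(A_1-G_1)S_{f,1}^{-1/2}$, we obtain
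\begin{equation}\label{QL}
\|Q\Lambda\|^2\le Cpr .
\end{equation}

The columns $Z_1,\dots,Z_R$ of $Z$ lie in $\B_0$. So every $b\in\B_1$ satisfies
\begin{equation}\label{B1}
\|b\|_\infty\le2R^2/p,\qquad\|b\|_1\le2R^2,\qquad\|b\|^2\le4R^4/p .
\end{equation}
By Cramer's rule and the stopping criterion, the solution $a$ of $V'Za=V'\Pi e_j$ has $\|a\|_\infty\le2$. Thus $b_j^*=Za$ belongs to $\B_1$, and $V'(\Pi e_j-b_j^*)=0$. It follows that
$$
\Lambda'(e_j-b_j^*)=\Lambda'(\Pi e_j-b_j^*)=\Lambda'Q(\Pi e_j-b_j^*).
$$
By (\ref{QL}) and (\ref{B1}), this vector has squared norm at most $CR^4r$. Together with (\ref{G}), this gives
\begin{equation}\label{approx}
\max_j\|A_2'(e_j-b_j^*)\|^2\le CR^4r .
\end{equation}

\medskip\noindent\emph{Step 3.} The matrix $Z$ depends only on the first half. Apply Bernstein's inequality conditionally on that half. Outside a further event of probability $C/p$,
$$
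\|D_2Z_k\|_\infty\le C\omega\|Z_k\|\le CR\omega/\sqrt p\quad\text{for all }k\le R .
$$
With (\ref{G}) and (\ref{B1}), this shows that for all $b\in\B_1$,
$$
\|W_2b\|_\infty\le CR^2\omega/\sqrt p+CR^3\omega^2+2R^2\|\Delta\|_1/p\le CR^2r,\qquad\|W_2\|\|b\|^2\le CR^4r .
$$
By (\ref{approx}), Lemma \ref{lem} applies with $\eta=CR^4r$. Using (\ref{dec}), (\ref{G}) and $\Lambda'w_j=S_{f,2}^{-1/2}(A_2-G_2)'w_j$, we conclude that
\begin{equation}\label{final}
\|\wt S_2-S_{u,2}\|_{\max}\le CR^4r,\qquad\max_j\|\Lambda'w_j\|^2\le CR^4r .
\end{equation}
The same argument applies with the halves exchanged, and $S_u=(n_1S_{u,1}+n_2S_{u,2})/n$. Inserting (\ref{case1}) or (\ref{case2}) into $r$ proves both parts. \qed

\subsection{Proof of Proposition \ref{plow}}

By passing to subsequences, we may assume that the same term of $r_n$ is the largest for all $n$. It suffices to prove the bound with that term in place of $r_n$. Let $Y$ and $U$ be the $p\times n$ matrices of the $y_{ji}$ and the $u_{ji}$, and let $F=(f_1,\dots,f_n)'$.

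For the first two terms we construct a matrix $U^*$ such that $(Y,U^*)$ has the same law as $(Y,U)$. With $S_u^*=(s_{jl}^*)=U^*U^{*\prime}/n$, the triangle inequality then gives, for every $\widehat S$ and $x>0$,
\begin{equation}\label{reflect}
2P(\|\widehat S-S_u\|_{\max}\ge x)\ge P(\|S_u^*-S_u\|_{\max}\ge2x).
\end{equation}

\medskip\noindent\emph{The first term.} Let $\Sigma_u=I$ and $\lambda_j=1+\eta_j$, where the $\eta_j$ are drawn independently from $N(0,1/n)$. This model is in $\mathcal P(q,m)$ with probability tending to one. Define
$$
\kappa_j=E(\eta_j\mid Y,F)=\frac{\sum_i(y_{ji}-f_i)f_i}{n+\|F\|^2},\qquad\zeta_j=\eta_j-\kappa_j .
$$
Then $U=U^0-\zeta F'$ with $U^0=Y-(\one+\kappa)F'$. Given $(Y,F)$, the vector $\zeta$ is centered normal, so we may take $U^*=U^0+\zeta F'$. Since $U^0F=n\kappa$, we have $s_{jj}^*-s_{jj}=4\kappa_j\zeta_j$.

Given $F$, all the $\zeta_j$ and $\kappa_j$ are independent centered normal variables. Their variances are $(n+\|F\|^2)^{-1}$ and $n^{-1}-(n+\|F\|^2)^{-1}$ respectively, and both exceed $1/(3n)$ with probability tending to one. Two independent standard normal variables both exceed $\sqrt{(\log p)/2}$ with probability $p^{-1/2+o(1)}$. Hence $\max_j4\kappa_j\zeta_j\ge2\omega^2/3$ with probability tending to one. Now apply (\ref{reflect}) under the prior.

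\medskip\noindent\emph{The second term.} Let $\Lambda=\one$ and $\Sigma_u=I$. The variables $\xi_i=f_i-E(f_i\mid y_i)$ are i.i.d.\ $N(0,1/(p+1))$ and independent of $Y$. Write $U=U^0-\one\xi'$ with $U^0=Y-\one E(F\mid Y)'$, and take $U^*=U^0+\one\xi'$. Then
$$
(s_{jj}^*-s_{jj})-(s_{ll}^*-s_{ll})=\frac4n\sum_i(y_{ji}-y_{li})\xi_i .
$$
Consider $\lfloor p/2\rfloor$ disjoint pairs $(j,l)$. Given $\xi$, these differences are independent centered normal variables with variance $32\|\xi\|^2/n^2=(32+o_P(1))/(np)$. Their maximum exceeds $\omega/\sqrt p$ with probability tending to one. Apply (\ref{reflect}) again.

\medskip\noindent\emph{A family for the last two terms.} Let $\Omega=I_{p-1}+\one\one'$. For $a\ge0$ and $\beta\in\mathbb R^{p-1}$, put $v=\beta-a\one$ and
$$
\Lambda=\begin{pmatrix}a\\ \one\end{pmatrix},\qquad
\Sigma_u=\begin{pmatrix}1-a^2+\beta'\Omega^{-1}\beta&v'\\ v&I_{p-1}\end{pmatrix}.
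$$
The law of $Y$ depends only on $\beta$. Specifically, $y_{-1,i}=(y_{2i},\dots,y_{pi})'$ is $N(0,\Omega)$, and given this vector, $y_{1i}$ is $N(\beta'\Omega^{-1}y_{-1,i},1)$. Since $\|\Omega^{-1/2}\beta\|\le\|v\|+a$, the model belongs to $\mathcal P(q,m)$ whenever
\begin{equation}\label{member}
a\le1/8,\qquad\|v\|\le1/4,\qquad\textstyle\sum_l|v_l|^q\le m/2 .
\end{equation}

Let $\bar y_i$ and $\bar u_i$ be averages over coordinates $2,\dots,p$, and let $\bar\beta$ be the average entry of $\beta$. The statistic $J=n^{-1}\sum_iy_{1i}(y_{2i}-\bar y_i)$ satisfies
\begin{equation}\label{J}
\begin{aligned}
s_{12}-J&=\frac1n\sum_iu_{1i}\bar u_i-\frac an\sum_if_i(u_{2i}-\bar u_i)\\
&=\bar\beta-a+O_P\big((np)^{-1/2}+an^{-1/2}\big),
\end{aligned}
\end{equation}
uniformly under (\ref{member}), by Chebyshev's inequality.

In each remaining case we choose $\delta$ of the order of the largest term, so that $(np)^{-1/2}=o(\delta)$. We then give two priors for $\beta$, one used with $a=0$ and one with $a=\delta$, such that:
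\begin{itemize}
\item[(a)] condition (\ref{member}) holds with probability tending to one under both;
\item[(b)] $\bar\beta=\beta_0+o_P(\delta)$ under both, for the same nonrandom $\beta_0$;
\item[(c)] the total variation distance between the two laws of $Y$ tends to zero.
\end{itemize}
This is enough. Conditioning the priors on (\ref{member}) preserves (b) and (c). By (\ref{J}), outside an event of vanishing probability, $|\widehat s_{12}-s_{12}|<\delta/4$ implies $|\widehat s_{12}-J-\beta_0+a|<\delta/2$. The latter events depend only on $Y$, and they are disjoint for $a=0$ and $a=\delta$. By (c), one of them fails with probability at least $1/2-o(1)$ under its own prior.

\medskip\noindent\emph{The fourth term.} Take $\delta=\frac18(m/(2p))^{1/q}$, and $\beta=0$ under both priors. Then (b) and (c) are trivial. Property (a) follows from $p\delta^q\le m/2$ and $m\le p^{1-q/2}$.

\medskip\noindent\emph{The third term.} We match moments, as \citet{cdrv} do for a contaminated Gaussian location model; see also \citet{kotekal}. Let $s=m\omega^{-q}$. Since the third term is the largest, comparison with the second gives $s\ge\sqrt p\log p$. Comparison with the fourth gives $s\le p$ if $q>0$, and $s=m\le p$ if $q=0$. As $s\omega=O(1)$, we also have $n\ge p$ eventually. Put
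$$
k=\lceil50\log p\rceil,\qquad\delta=\frac{s\omega}{8pk}.
$$

Let $g$ be a polynomial of degree at most $k$ with $|g|\le1$ on $[-\omega,\omega]$. Bernstein's polynomial inequality states that $|g'(x)|\le k/\sqrt{\omega^2-x^2}$. Hence $|g(\delta)-g(0)|\le2k\delta/\omega=s/(4p)$. By the Hahn--Banach and Riesz theorems, there is a signed measure $\gamma=\gamma_+-\gamma_-$ on $[-\omega,\omega]$, of total variation at most $s/(4p)$, with $\int g\,d\gamma=g(\delta)-g(0)$ for all polynomials of degree at most $k$. Taking $g=1$ shows that $\gamma_+$ and $\gamma_-$ have the same mass $\varepsilon\le s/(8p)$. Write $[x]$ for the unit mass at $x$. The probability measures
$$
\pi_0=\frac{[0]+\gamma_+}{1+\varepsilon},\qquad\pi_1=\frac{[\delta]+\gamma_-}{1+\varepsilon}
$$
have the same first $k$ moments. Draw the entries of $\beta$ independently from $\pi_0$ when $a=0$, and from $\pi_1$ when $a=\delta$.

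In both cases $|v_l|\le2\omega$ and $P(v_l\ne0)\le s/(8p)$. With probability tending to one, $v$ has at most $s/4$ nonzero entries. Then $\sum_l|v_l|^q\le s\omega^q/2=m/2$ and $\|v\|^2\le s\omega^2\to0$, which gives (a). The mean of $\bar\beta$ is the same under both priors. Its standard deviation is $O(\omega\sqrt s/p)=O(\delta k/\sqrt s)=o(\delta)$, which gives (b).

For (c), let $X$ be the matrix with rows $(\Omega^{-1}y_{-1,i})'$. Its law is free of $\beta$. Its rows are independent $N(0,\Omega^{-1})$ with $\Omega^{-1}\preceq I$, and $n\ge p$, so $P(\|X\|\le3\sqrt n)\to1$. Given such an $X$, the first row of $Y$ is $N(X\beta,I)$. It can be generated from $\zeta\sim N(\beta,I/(9n))$ by adding independent $N(0,I-XX'/(9n))$ noise to $X\zeta$. So it suffices to show that the two laws of a single coordinate of $\zeta$ are at distance $o(1/p)$.

After multiplication by $3\sqrt n$, these laws are mixtures of $N(t,1)$ over $t^2\le9\log p$, and the mixing laws share $k$ moments. Let $\phi$ be the standard normal density. We have $\phi(x-t)/\phi(x)=\sum_j\mathrm{He}_j(x)t^j/j!$, where the Hermite polynomials $\mathrm{He}_j$ are orthogonal under $\phi$ with squared norms $j!$. By the Cauchy--Schwarz inequality, the $L^1$ distance between the mixtures is at most
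$$
2\Big(\sum_{j>k}\frac{(9\log p)^j}{j!}\Big)^{1/2}\le2\Big(\sum_{j>k}2^{-j}\Big)^{1/2}=o(1/p).
$$
Here we used $j!\ge(j/e)^j$ and $18e<50$. This proves (c). \qed

\subsection{Proof of Corollaries \ref{c1} and \ref{c2}}

In all cases $\epsilon_n\to0$ and $\log^2p=o(n)$, because $\epsilon_n\log p\to0$ implies $\log^3p=o(n)$. Proposition \ref{pup}(ii) applies for large $n$ and gives $\|\wt S_u-S_u\|_{\max}=O_P(\epsilon_n\omega)$.

\medskip\noindent\emph{The studentization.} For i.i.d.\ centered $X_i$ with $E\exp(|X_i/M|^{1/2})\le2$, we have $P\{|\sum_iX_i|>CM(\sqrt{nx}+x^2)\}\le2e^{-x}$ \citep[Theorem 3.1]{kc}. Applied to $u_{ji}^2u_{li}^2-\theta_{jl}$, this gives
\begin{equation}\label{fourth}
\max_{j,l}\Big|\frac1n\sum_iu_{ji}^2u_{li}^2-\theta_{jl}\Big|=O_P\Big(\omega+\frac{\log^2p}{n}\Big).
\end{equation}
In particular, $\max_jn^{-1}\sum_iu_{ji}^4=O_P(1)$.

For $i$ in the second half, $\wt u_{ji}-u_{ji}=w_j'\Lambda f_i-b_j'u_i$. By (\ref{case1}) and (\ref{final}), $\max_j\|\Lambda'w_j\|^2\le C\omega\epsilon_n/R\le C\epsilon_n^2/R$ with probability tending to one. On that event,
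$$
\max_j|\wt u_{ji}-u_{ji}|\le\rho_i:=C\epsilon_nR^{-1/2}\|f_i\|+2\sum_{k\le R}|Z_k'u_i| .
$$
Since $Z$ is independent of $u_i$, we have $(E\rho_i^4)^{1/4}\le C(\epsilon_n+R^2/\sqrt p)\le C\epsilon_n$. The same holds in the first half. Now $|\wt u_{ji}\wt u_{li}-u_{ji}u_{li}|\le\rho_i(|u_{ji}|+|u_{li}|)+\rho_i^2$, so the Cauchy--Schwarz inequality yields
\begin{equation}\label{prod}
\max_{j,l}\frac1n\sum_i(\wt u_{ji}\wt u_{li}-u_{ji}u_{li})^2=O_P(\epsilon_n^2).
\end{equation}

Put $\bar\epsilon_n=\epsilon_n+\log^2p/n$. By (\ref{theta}), (\ref{fourth}) and (\ref{prod}), $\max_{j,l}|\wt\theta_{jl}/\theta_{jl}-1|=O_P(\bar\epsilon_n)$. Let $\wt T=\max_{j,l}\sqrt n|\wt s_{jl}-\sigma_{jl}|/\wt\theta_{jl}^{1/2}$, so that $\mathcal E=\{\wt T\le c_0z_\alpha\}$. Since $T=O_P(\sqrt{\log p})$,
\begin{equation}\label{TT}
|\wt T-T|=O_P(\bar\epsilon_n\sqrt{\log p}).
\end{equation}

\medskip\noindent\emph{Corollary \ref{c1}.} The bound (\ref{TT}) is $o_P(z_\alpha)$ in part (i) and $o_P(1/z_\alpha)$ in part (ii). The claims on $P(\mathcal E)$ follow from Proposition \ref{pemp}.

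With probability tending to one, $\max_{j,l}\mu_{jl}\le C\omega$. On $\mathcal E$, the off-diagonal errors of $\wt\Sigma_u$ are at most $\min\{|\sigma_{jl}|,2\mu_{jl}\}$, and the diagonal errors are at most $\mu_{jj}$. Also $d_p\ge1$ eventually, because $\theta_{jj}^2\le\sigma_{jj}Eu_{ji}^6$ bounds $\sigma_{jj}$ away from zero. Hence $\|\wt\Sigma_u-\Sigma_u\|_1\le C\omega d_p\le Cm_p\omega^{1-q}$ on these events.

It remains to compare $\wt\Sigma_u$ with $\Sigma_u^o$ in part (i). Fix $c_1\in(1,c_0)$. With probability tending to one, $\max(T,\wt T)\le c_1z_\alpha$. Both estimators use thresholds equal to $(1+o_P(1))c_0z_\alpha\sqrt{\theta_{jl}/n}$, uniformly in $j,l$. So there is a constant $c_2\in(0,1)$ such that, with probability tending to one, both vanish at every off-diagonal position with $|\sigma_{jl}|\le c_2\omega$. Each row has at most $1+d_p/c_2$ other positions. There the two estimators differ by $o_P(\omega)$ uniformly, since soft-thresholding is 1-Lipschitz in its argument and in the threshold. Thus $\|\wt\Sigma_u-\Sigma_u^o\|_1=o_P(\omega d_p)$.

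\medskip\noindent\emph{Corollary \ref{c2}.} Let $X_i$ be the vector with coordinates $(u_{ji}u_{li}-\sigma_{jl})/\sqrt{\theta_{jl}}$, $j\le l$. Let $F_n$ be the distribution function of the largest absolute coordinate of a centered Gaussian vector with the same covariance. Define $T^*$ as $\wt T^*$, with $u_{ji}$ and $\theta_{jl}$ in place of their estimates.

We use three results of \citet[Proposition 2.1, Section 4.1 and Lemma A.1]{cck}. They apply because the $X_i$ are i.i.d.\ and centered, their coordinates have variances bounded below and bounded sub-exponential norms, and $\log^7(pn)=o(n)$. They state that
$$
\sup_x|P(T\le x)-F_n(x)|\to0,\qquad\sup_x|P(T^*\le x\mid X_1,\dots,X_n)-F_n(x)|=o_P(1),
$$
and that $F_n(x+t)-F_n(x)\le Ct\sqrt{\log p}$ for all $x$ and all $t>0$.

Given $\{f_i,u_i\}_{i\le n}$, the difference $|\wt T^*-T^*|$ is bounded by the largest absolute value of at most $p^2$ centered normal variables. By (\ref{prod}) and the bound on $\wt\theta_{jl}$, their variances are uniformly $O_P(\bar\epsilon_n^2)$. So the conditional mean of $|\wt T^*-T^*|$ is $O_P(\bar\epsilon_n\sqrt{\log p})=o_P(1/\sqrt{\log p})$. By (\ref{TT}), also $|\wt T-T|=o_P(1/\sqrt{\log p})$.

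By the bound on the increments of $F_n$, both approximations in the last display remain valid for $\wt T$ and for $\wt T^*$ given the data. Since $F_n$ is continuous, $F_n(z_\alpha^*)\to1-\alpha$ in probability, and $F_n(\wt T)$ converges in law to the uniform distribution on $[0,1]$. Therefore $P(\wt T\le z_\alpha^*)\to1-\alpha$. \qed

\end{document}
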